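\documentclass[12pt,twoside]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tS}{\widetilde{\Sigma}}

\title{Adaptive Covariance Estimation with a matrix-valued penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the covariance $\Sigma$ of a centred process at $p$ fixed points from $n\geq 2$ i.i.d.\ replications, assuming only finite second moments. Subtracting from the sample covariance $S$ the matrix square root of its estimated variance gives an estimator with no tuning parameter. We prove that its quadratic Frobenius risk is at most a universal constant times that of an oracle which knows $\Sigma$ and chooses, for each sample, the best matrix below $S$ in the Loewner order. There is no remainder term and no condition on $p$. For every law, we compute the oracle risk, up to universal factors and a term $\|\Sigma\|^2/n$, from the eigenvalues of the tail covariances $\E[xx^\top\mathbf 1_{\|x\|^2>t}]$. We then show that the estimator is minimax, up to a universal factor, on every class of laws defined by upper bounds on these eigenvalues.
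\end{abstract}
{\bf Keywords}: covariance estimation, oracle inequality, data driven penalty, heavy tails.

\section{Introduction}
Prediction and dimension reduction for a stochastic process both start from an estimate of its covariance (see \cite{Cressie} for spatial data). When independent copies of the process are available, a nonparametric estimate is obtained by projecting the trajectories onto a finite dimensional model. Following the work of Baraud \cite{Baraud} on regression, Bigot et al.\ \cite{BBLM} choose this model by penalization. Biscay, Lescornel and Loubes \cite{BLL} make the penalty data driven, and unbiased risk estimation is studied in \cite{LLC}. The guarantee of \cite{BLL} needs moments of high order and a finite list of models given in advance, and its remainder grows with the list.

A second approach uses no list and thresholds the eigenvalues of a pilot estimator. We refer to \cite{Lounici,KLT} for light tails and to \cite{Minsker,MinskerWei,MinskerWang} for heavy tails. The resulting Frobenius bounds charge each retained direction with the operator norm error of the pilot, that is, with the error in the worst direction. This remains so with the optimal pilots of \cite{AZ,OR}. In this paper we show that a single explicit estimator competes with all these thresholding rules when the pilot is the sample covariance or a truncated version of it, and with a much larger family, for every law that has a covariance.\vskip .1in

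Let $X$ be a centred real process, observed at fixed points $t_1,\dots,t_p$. The data are independent copies $x_1,\dots,x_n$ of $x=(X(t_1),\dots,X(t_p))^\top$, and the target is $\Sigma=\E[xx^\top]$. With $S=\frac1n\sum_i x_ix_i^\top$, our estimator is the positive part $\tS$ of
\[
S-\Big(\frac1{n(n-1)}\sum_{i=1}^n\big(x_ix_i^\top-S\big)^2\Big)^{1/2}.
\]
The trace of the matrix under the root is proportional to the penalty of \cite{BLL} for the full model. We keep this quantity as a matrix and subtract its square root, and no model is selected. The main result is that, in Frobenius norm,
\begin{equation}\label{intro}
\E\|\tS-\Sigma\|^2\leq C\,\E\Big[\min_{T\preceq S}\|T-\Sigma\|^2\Big]=C\,\E\|(\Sigma-S)_+\|^2
\end{equation}
for a universal $C$, all $n\geq2$, all $p$ and all laws with $\E\|x\|^2<\infty$. The matrices $T\preceq S$ include those obtained by trimming or downweighting observations, by lowering or removing eigenvalues, by deleting the block of $S$ on an arbitrary subspace, and by composing these operations. The oracle may tune them with knowledge of both $\Sigma$ and the sample.

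The lower tail of $S$ is known to behave well under weak assumptions \cite{SV,Oliveira,Mourtada}. Inequality \eqref{intro} says that for estimation in Frobenius norm, the lower tail is all that has to be paid for. We compute its order for every law and prove a matching minimax lower bound. To our knowledge, neither \eqref{intro} nor this formula was previously available.

The oracle class has limits. It does not contain banding, entrywise thresholding, or rules that raise small eigenvalues such as \cite{LW}. The projection estimators of \cite{BBLM,BLL} are matched over all subspaces at once, but only up to a cross term, and we prove that no estimator can drop that term. \vskip .1in

Section~\ref{s2} sets the notation and recalls the result of \cite{BLL}. Our theorems are stated in Section~\ref{s3}, including a deviation bound for a variant of the estimator. Section~\ref{s4} gives the propositions on which they rest, and the Appendix contains all the proofs.

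\section{Statistical model and notations}\label{s2}
Throughout, $n\geq2$ and $x$ is centred with $\E\|x\|^2<\infty$. The observations follow the matrix regression model
\begin{equation}\label{model}
Y_i=x_ix_i^\top=\Sigma+U_i,\qquad 1\leq i\leq n,
\end{equation}
where the $U_i$ are i.i.d., integrable and centred. Their variance may be infinite.

We write $\langle A,B\rangle=\Tr(AB^\top)$, and $\|\cdot\|$ for the Frobenius and Euclidean norms. For a random matrix, $\Var(Z)=\E\|Z-\E Z\|^2$. For symmetric matrices, $A\preceq B$ means that $B-A$ is non-negative definite, $|A|=(A^2)^{1/2}$ and $A_\pm=(|A|\pm A)/2$. The letter $\Pi$ denotes an orthogonal projection of $\R^p$, and $\Pi^\perp=I-\Pi$. We use three classical facts \cite{Bhatia}.
\begin{itemize}
\item If $A,B\succeq0$, then $\langle A,B\rangle\geq0$.
\item $A_+$ is the projection of $A$ onto the cone $\{B\succeq0\}$. Hence $A\mapsto A_+$ is $1$-Lipschitz and $A\mapsto\|A_-\|^2$ is convex.
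\item If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.
\end{itemize}

In \cite{BBLM,BLL}, each model $m$ of a finite collection $\mathcal M$ defines a projection $\Pi_m$ and an estimator $\widehat\Sigma_m=\Pi_mS\Pi_m$. Given $\theta>0$, the model $\widetilde m$ of \cite{BLL} minimizes
\begin{equation}\label{oldpen}
\|S-\widehat\Sigma_m\|^2+\frac{1+\theta}{n^2}\sum_{i=1}^n\|\Pi_m(Y_i-S)\Pi_m\|^2 .
\end{equation}
For the quadratic risk, their result reads as follows.

\begin{theo}[\cite{BLL}]
Assume that $\E\|x\|^{2\beta}<\infty$ for some $\beta>6$ and that each $\widehat\Sigma_m$ has positive variance. For $n$ above a threshold depending on $\theta$, $\beta$, the law and $\mathcal M$,
\[
\E\|\widehat\Sigma_{\widetilde m}-\Sigma\|^2\leq C(\theta,\beta)\min_{m\in\mathcal M}\E\|\widehat\Sigma_m-\Sigma\|^2+\frac{\Delta}{n},
\]
where $\Delta$ involves moments of $\|x\|$ and sums over $\mathcal M$.
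\end{theo}

We replace $\mathcal M$ by the class $\F$ of all measurable maps $\phi$ from $\R^p$ to symmetric matrices such that
\[
\phi(z)\preceq zz^\top\ \text{ for all }z\in\R^p,\qquad \E\|\phi(x)\|^2<\infty .
\]
Each $\phi\in\F$ gives an estimator $S_\phi=\frac1n\sum_i\phi(x_i)$, with risk
\[
R(\phi)=\E\|S_\phi-\Sigma\|^2=\|\Sigma-\E\phi(x)\|^2+\frac{\Var(\phi(x))}{n}.
\]
The best $\phi$ depends on the unknown law. Since $S_\phi\preceq S$, a still more demanding benchmark is
\[
L_n=\E\Big[\min_{T\preceq S}\|T-\Sigma\|^2\Big]=\E\|(\Sigma-S)_+\|^2\leq\inf_{\phi\in\F}R(\phi)\leq\|\Sigma\|^2 .
\]
Our aim is to attain $L_n$ from the data alone.

\section{Main results : covariance estimation with a matrix penalty}\label{s3}
Set
\[
\hV=\frac1{n(n-1)}\sum_{i=1}^n(Y_i-S)^2,\qquad S_{(i)}=\frac1{n-1}\sum_{j\neq i}Y_j .
\]
A symmetric matrix $\Gamma$ computed from the data is a \emph{valid penalty} if
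\begin{itemize}
\item[A1.] $\|\Gamma\|^2\leq\Tr(\hV)$,
\item[A2.] $S-\Gamma\preceq S_{(i)}$ for all $1\leq i\leq n$.
\end{itemize}
The corresponding estimator is
\[
\tS=(S-\Gamma)_+ .
\]
Lemma~\ref{valid} provides two valid penalties. The first is $\hV^{1/2}$. The second is the matrix $\Gamma_{\min}$ of smallest norm satisfying A2, so that $S-\Gamma_{\min}$ is the matrix closest to $S$ that lies below every leave-one-out covariance.

\begin{theo}\label{main}
Let $n\geq2$, $p\geq1$ and $\E\|x\|^2<\infty$. For every valid penalty,
\begin{align}
\E\|\tS-\Sigma\|^2&\leq4\inf_{\phi\in\F}\E\|S_\phi-\Sigma\|^2,\label{or1}\\
\E\|\tS-\Sigma\|^2&\leq640\ \E\Big[\min_{T\preceq S}\|T-\Sigma\|^2\Big].\label{or2}
\end{align}
If $\Gamma=\hV^{1/2}$ and $n$ is even, $640$ can be replaced by $32$. If $\Gamma=\Gamma_{\min}$ and the law of $x$ is fixed with $\E\|x\|^4<\infty$, then $n\,\E\|\tS-S\|^2\to0$ as $n\to\infty$.
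\end{theo}

In particular the risk of $\tS$ is always finite, while that of $S$ is infinite without fourth moments. By the last assertion, the minimal penalty loses nothing to first order in the classical regime.

We now return to models given by subspaces.

\begin{cor}\label{sub}
Assume that $\E\|x\|^4<\infty$ and set $V=\E[U_1^2]$. For every valid penalty, with infima over all orthogonal projections of $\R^p$,
\begin{align}
\E\|\tS-\Sigma\|^2&\leq4\inf_\Pi\Big\{\|\Pi^\perp\Sigma\Pi^\perp\|^2+\frac2n\Tr(\Pi V)\Big\}\leq8\inf_\Pi\E\|\Pi S-\Sigma\|^2,\label{sub1}\\
\E\|\tS-\Sigma\|^2&\leq4\inf_\Pi\Big\{\E\|\Pi S\Pi-\Sigma\|^2+\frac2n\E\big[\|\Pi x\|^2\|\Pi^\perp x\|^2\big]\Big\}.\label{sub2}
\end{align}
If moreover $\E\langle x,u\rangle^4\leq\kappa(u^\top\Sigma u)^2$ for all $u$, and $\lambda_1\geq\dots\geq\lambda_p$ are the eigenvalues of $\Sigma$, then
\begin{equation}\label{sub3}
\E\|\tS-\Sigma\|^2\leq4\sum_{j=1}^p\min\Big(\lambda_j^2,\ \frac{2\kappa\,\lambda_j\Tr(\Sigma)}n\Big).
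\end{equation}
\end{cor}

Taking for $\Pi$ the projection onto the range of a symmetric matrix $A$, \eqref{sub1} gives the bound $4\|A-\Sigma\|^2+8\,\mathrm{rank}(A)\|V\|_{op}/n$. The low rank inequalities of \cite{Lounici,Minsker,MinskerWei} have this form. They hold with high probability and with leading constant one, but they carry a factor $\log p$ and require a threshold to be calibrated.

The gain goes beyond the logarithm. Write $\tau=\Tr(\Sigma)/n$. Under bounded kurtosis, the thresholding bound of \cite{Lounici} combined with the pilots of \cite{AZ,OR} gives $\sum_j\min(\lambda_j^2,\lambda_1\tau)$, whereas \eqref{sub3} gives $\sum_j\min(\lambda_j^2,\lambda_j\tau)$. If $\lambda_j=j^{-a}$ with $1/2<a<1$, $p\geq n$ and $\tau\leq1$, the first sum has order $\tau^{1-1/(2a)}$ and the second has order $\tau^{2-1/a}$, which is its square.

Inequality \eqref{sub2} is the comparison with \cite{BLL}, for all models simultaneously. Its last term is small when the model approximates the trajectories well. It cannot be omitted.

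\begin{prop}\label{cross}
Let $p=n^3+1$. For every estimator $\widehat\Sigma$ there is a centred Gaussian law for which
$\E\|\widehat\Sigma-\Sigma\|^2\geq1/8$ and $\inf_\Pi\E\|\Pi S\Pi-\Sigma\|^2\leq12/n$.
\end{prop}

Next we identify the oracle risk. If $x$ has law $P$, let $\lambda^P_1(t)\geq\dots\geq\lambda^P_p(t)$ be the eigenvalues of the tail covariance
\[
\Sigma(t)=\E\big[xx^\top\mathbf 1_{\|x\|^2>t}\big],\qquad t\geq0,
\]
and set
\begin{equation}\label{rho}
\rho_n(P)=\int_0^\infty\Tr\big(\Sigma(n\tau)-\tau I\big)_+\,d\tau=\sum_{j=1}^p\int_0^\infty\big(\lambda_j^P(n\tau)-\tau\big)_+\,d\tau .
\end{equation}
Call a class $\mathcal P$ of centred laws with finite second moments \emph{solid} if, together with $P$, it contains every centred law $Q$ such that $\lambda^Q_j(t)\leq\lambda_j^P(t)$ for all $j$ and $t$. Any combination of upper bounds on the eigenvalues of $\Sigma$, on its rank, on $\|x\|$, or on moments $\E\|x\|^q$ with $q\geq2$ defines a solid class.

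\begin{theo}\label{minimax}
There is a universal $c>0$ such that, for all $n\geq2$, all $p$ and every centred law $P$ with finite second moments,
\begin{equation}\label{formula}
c\,\rho_n(P)\leq\E\|(\Sigma-S)_+\|^2+\frac{\|\Sigma\|^2}n\leq5\,\rho_n(P).
\end{equation}
For every solid class $\mathcal P$ and every valid penalty,
\begin{equation}\label{mm}
\frac1{128}\sup_{\mathcal P}\rho_n\leq\inf_{\widehat\Sigma}\sup_{\mathcal P}\E\|\widehat\Sigma-\Sigma\|^2\leq\sup_{\mathcal P}\E\|\tS-\Sigma\|^2\leq8\sup_{\mathcal P}\rho_n ,
\end{equation}
where the infimum is over all estimators.
\end{theo}

So one estimator is minimax up to a universal factor on all solid classes. On the smallest solid class containing a given $P$, the minimax risk has order $\rho_n(P)$. As an example, let $\ell_1\geq\dots\geq\ell_p\geq0$ with $\sum_j\ell_j\leq1$. On the class $\{\|x\|\leq1,\ \lambda_j\leq\ell_j\text{ for all }j\}$ we have $\lambda_j^P(t)\leq\ell_j\mathbf 1_{t<1}$, with equality for a law carried by $0$ and the signed basis vectors. The minimax risk therefore has order $\sum_j\min(\ell_j^2,\ell_j/n)$.\vskip .1in

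Finally, a variant of the estimator has sub-Gaussian deviations and tolerates outliers. Fix an integer $k\geq1$ with $N=16k\leq n$, and form $N$ disjoint blocks of $\lfloor n/N\rfloor$ observations. For a set $I$ of at least two blocks, let $E_I$ be the matrix $S-\hV^{1/2}$ computed with the sample covariances of these $|I|$ blocks in place of $Y_1,\dots,Y_n$. For symmetric $W$, put
\[
\widehat\ell(W)=\min_{|I|\geq3N/4}\ \max_{|J|\geq3N/4}\langle W,E_{I\cap J}\rangle .
\]
Let $\tS_k$ be the positive part of the symmetric matrix of least norm minimizing $T\mapsto\sup_{\|W\|\leq1}|\widehat\ell(W)-\langle W,T\rangle|$.

\begin{theo}\label{dev}
Let $\phi\in\F$ and $\sigma_\phi^2=\sup_{\|W\|\leq1}\Var\langle W,\phi(x)\rangle$. With probability at least $1-2e^{-k/32}$,
\[
\|\tS_k-\Sigma\|\leq400\Big(\sqrt{R(\phi)}+\sigma_\phi\sqrt{k/n}\Big),
\]
even if up to $k$ observations have been replaced by arbitrary vectors depending on the sample.
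\end{theo}

When $\E\|x\|^4<\infty$, the choice $\phi(z)=zz^\top$ recovers the bound of Lugosi and Mendelson \cite{LM19,LM21} for the mean of $xx^\top$. The maps $\phi(z)=zz^\top-\Pi^\perp zz^\top\Pi^\perp$ are orthogonal projections of $zz^\top$ and do not increase $\sigma_\phi$. The total variance in their bound can thus be replaced by the oracle risks of Corollary~\ref{sub}. Unlike $\tS$, the estimator $\tS_k$ depends on the confidence level, and we do not claim that it can be computed efficiently.\vskip .1in

The proof of Theorem~\ref{main} has two parts. We first obtain \eqref{or1} from a deterministic inequality, which is why the size of $\F$ plays no role. We then show that a suitable $\phi$, acting on one observation at a time, is as good as the oracle up to a constant.

\section{Technical results}\label{s4}
\subsection{Matrix regression model}
The definitions of $S$, $S_{(i)}$, $\hV$ and of a valid penalty make sense for arbitrary symmetric matrices $Y_1,\dots,Y_n$. The next two statements hold in that generality. The first is a matrix form of Samuelson's inequality \cite{Samuelson}.

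\begin{lem}\label{valid}
The penalties $\hV^{1/2}$ and $\Gamma_{\min}$ are valid.
\end{lem}

\begin{prop}\label{det}
Let $\Gamma$ be a valid penalty. For every decomposition $Y_i=A_i+B_i$ with $B_i\succeq0$, writing $\bar A=\frac1n\sum_iA_i$,
\[
\|S-\Gamma-\bar A\|^2\leq\frac1{n(n-1)}\Big(\sum_i\|A_i-\bar A\|^2+\sum_{i\neq j}\langle B_i,B_j\rangle\Big).
\]
\end{prop}

The terms $\|B_i\|^2$ are absent from the right-hand side, so only the mean of $B_i$ will enter the risk. The following two propositions concern model \eqref{model}.

\begin{prop}\label{local}
We have $\inf_{\phi\in\F}R(\phi)\leq160\,L_n$.
\end{prop}

\begin{prop}\label{Kfun}
Set $K_n=\inf_{\phi\in\F}\big\{\|\Sigma-\E\phi(x)\|^2+\frac1n\E\|\phi(x)\|^2\big\}$. Then
\[
\frac1{32}\,\rho_n(P)\leq K_n\leq2\,\rho_n(P).
\]
\end{prop}

\subsection{Auxiliary lemmas}
The arguments behind these three lemmas are known. We prove the versions that we need at the end of the Appendix. The first is Assouad's lemma, see \cite{Tsybakov}.

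\begin{lem}\label{assouad}
Let $Q_\omega$, $\omega\in\{0,1\}^d$, be laws with covariances $\Sigma_\omega$. Suppose that there are $d$ distinct entries of $\Sigma_\omega$, the $j$-th of the form $a_j+\omega_j\delta_j$. Suppose that $n\,\mathrm{KL}(Q_{\omega'},Q_\omega)\leq1/2$ whenever $\omega'$ is obtained from $\omega$ by turning one $0$ into $1$. Then every estimator satisfies
$\max_\omega\E_\omega\|\widehat\Sigma-\Sigma_\omega\|^2\geq\frac18\sum_j\delta_j^2$.
\end{lem}

The second is the deletion method of R\"odl and Ruci\'nski, see \cite{JR}.

\begin{lem}\label{deletion}
Let $\xi_1,\dots,\xi_N$ be independent, $h\geq0$ and $\sum_{l\neq l'}\E h(\xi_l,\xi_{l'})\leq\mu$. With probability at least $1-e^{-k}$, there is a set $D$ of at most $2k$ indices such that $\sum_{l\neq l',\ l,l'\notin D}h(\xi_l,\xi_{l'})\leq e\mu$.
\end{lem}

The third is the uniform median-of-means bound, which goes back to \cite{LM19}.

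\begin{lem}\label{count}
Let $N=16k$, and let $\xi_1,\dots,\xi_N$ be i.i.d.\ centred vectors of a Euclidean space with $\E\|\xi_1\|^2=v<\infty$ and $\sup_{\|w\|\leq1}\E\langle w,\xi_1\rangle^2=s^2$. Set $r=32(s+2\sqrt{v/N})$. With probability at least $1-e^{-k/32}$, for all $\|w\|\leq1$ at most $k$ indices satisfy $|\langle w,\xi_l\rangle|>r$.
\end{lem}

\section{Appendix}
\subsection{Proof of Lemma \ref{valid} and Proposition \ref{det}}
\begin{proof}[Proof of Lemma \ref{valid}]
The matrix $\hV^{1/2}$ satisfies A1 with equality. Set $C_i=Y_i-S$. As $\sum_jC_j=0$, the Cauchy--Schwarz inequality gives
\[
C_i^2=\Big(\sum_{j\neq i}C_j\Big)^2\preceq(n-1)\sum_{j\neq i}C_j^2=(n-1)\big(n(n-1)\hV-C_i^2\big).
\]
Hence $C_i^2\preceq(n-1)^2\hV$. Taking square roots,
\[
S-S_{(i)}=\frac{C_i}{n-1}\preceq\frac{|C_i|}{n-1}\preceq\hV^{1/2},
\]
which is A2. The set defined by A2 is closed and convex and contains $\hV^{1/2}$. Its element of least norm therefore exists and satisfies A1.
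\end{proof}

\begin{proof}[Proof of Proposition \ref{det}]
Subtracting $\bar A$ from all the $Y_i$ and all the $A_i$ changes neither the assumptions nor the claim. So we assume that $\bar A=0$, which gives $S=\frac1n\sum_iB_i$. With $Z=S-\Gamma$ we have
\[
\|Z\|^2=\|\Gamma\|^2-\|S\|^2+2\langle Z,S\rangle .
\]
By A1 and an expansion of the squares in $\hV$,
\[
\|\Gamma\|^2-\|S\|^2\leq\Tr(\hV)-\|S\|^2=-\frac1{n(n-1)}\sum_{i\neq j}\langle Y_i,Y_j\rangle .
\]
By A2 and $B_i\succeq0$,
\[
\langle Z,S\rangle=\frac1n\sum_i\langle Z,B_i\rangle\leq\frac1n\sum_i\langle S_{(i)},B_i\rangle=\frac1{n(n-1)}\sum_{i\neq j}\langle B_i,Y_j\rangle .
\]
Since $2B_i-Y_i=B_i-A_i$, these bounds add up to
\[
n(n-1)\|Z\|^2\leq\sum_{i\neq j}\langle B_i-A_i,B_j+A_j\rangle=\sum_{i\neq j}\langle B_i,B_j\rangle-\sum_{i\neq j}\langle A_i,A_j\rangle .
\]
Finally $-\sum_{i\neq j}\langle A_i,A_j\rangle=\sum_i\|A_i\|^2$, because $\sum_iA_i=0$.
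\end{proof}

\subsection{Proof of Proposition \ref{local}}
Write $T_k=U_1+\dots+U_k$, so that $\E\|(T_n)_-\|^2=n^2L_n$. We start with a lemma.

\begin{lem}\label{signs}
Let $k\leq n$, and let $\epsilon\in\{-1,1\}^k$ be a random vector with any law, independent of the data. Set $D=\sum_{i\leq k}\epsilon_iU_i$ and $M=(\E_\epsilon D^2)^{1/2}$, where $\E_\epsilon$ integrates over $\epsilon$ only. Then
$\E\|T_k-M\|^2\leq32\,n^2L_n$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{signs}]
First fix $\epsilon$. Let $T'$ and $T''$ be the sums of the $U_i$ with $\epsilon_i=1$ and with $\epsilon_i=-1$. They are independent and centred. Each is a conditional expectation of $T_n$, so by Jensen's inequality $\E\|T'_-\|^2$ and $\E\|T''_-\|^2$ are at most $n^2L_n$.

Apply Proposition~\ref{det} to the two matrices $T'$ and $T''$, with
\[
A_1=-T'_-,\quad A_2=-T''_-,\quad B_1=T'_+,\quad B_2=T''_+ .
\]
For this pair the mean is $T_k/2$ and $\hV^{1/2}=|D|/2$. Hence
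\[
\big\|\tfrac12(T_k-|D|)-\bar A\big\|^2\leq\tfrac14\|A_1-A_2\|^2+\langle B_1,B_2\rangle .
\]
By independence and $\E B_i=-\E A_i$, we have $\E\langle B_1,B_2\rangle=\E\langle A_1,A_2\rangle$. The right-hand side thus has expectation $\E\|\bar A\|^2\leq n^2L_n$, and the triangle inequality in $L^2$ gives
\begin{equation}\label{split}
\E\big\|T_k-|D|\big\|^2\leq16\,n^2L_n .
\end{equation}

Now fix the data and set $J=\E_\epsilon|D|$. As $M^2-J^2=\E_\epsilon(|D|-J)^2\succeq0$, we have $0\preceq J\preceq M$. Therefore
\[
\|M-J\|^2=\|M\|^2-\|J\|^2-2\langle J,M-J\rangle\leq\|M\|^2-\|J\|^2=\E_\epsilon\big\||D|-J\big\|^2 .
\]
It follows that
\[
\|T_k-M\|^2\leq2\|T_k-J\|^2+2\,\E_\epsilon\big\||D|-J\big\|^2=2\,\E_\epsilon\big\|T_k-|D|\big\|^2 ,
\]
and \eqref{split} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Set $M_k=(U_1^2+\dots+U_k^2)^{1/2}$ and $M_0=0$. These matrices are integrable, since $\|M_k\|\leq\sum_{i\leq k}\|U_i\|$. Lemma~\ref{signs} with independent uniform signs shows that $Z_k=T_k-M_k$ satisfies
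\begin{equation}\label{Zk}
\E\|Z_k\|^2\leq32\,n^2L_n,\qquad1\leq k\leq n .
\end{equation}
For a symmetric matrix $u$, define
\[
b_k(u)=\E\big[(u^2+M_{k-1}^2)^{1/2}-M_{k-1}\big],\qquad b(u)=\frac1n\sum_{k=1}^nb_k(u).
\]
Monotonicity of the square root gives $b(u)\succeq0$. We take $\phi(z)=zz^\top-b(zz^\top-\Sigma)$.

\textbf{Study of the bias.} We have $\E b_k(U_1)=\E M_k-\E M_{k-1}$. The sum telescopes, so $\E b(U_1)=\E M_n/n=-\E Z_n/n$. By \eqref{Zk},
\[
\|\Sigma-\E\phi(x)\|^2\leq32\,L_n .
\]

\textbf{Study of the variance.} For $i\leq k$,
\[
\E[Z_k\mid U_i]=U_i-b_k(U_i)-\E M_{k-1}.
\]
Once centred, these $k$ variables are the projections of $Z_k$ onto mutually orthogonal subspaces of $L^2$, and they have the same law. Hence $k\,\Var(U_1-b_k(U_1))\leq32\,n^2L_n$. By Minkowski's inequality and $\sum_{k\leq n}k^{-1/2}\leq2\sqrt n$,
\[
\Var(\phi(x))^{1/2}\leq\frac1n\sum_{k=1}^n\Big(\frac{32\,n^2L_n}k\Big)^{1/2}\leq(128\,nL_n)^{1/2}.
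\]
Thus $\phi\in\F$ and $R(\phi)\leq32L_n+128L_n$.
\end{proof}

\subsection{Proof of Proposition \ref{Kfun}}
\begin{proof}
\textbf{Upper bound.} The map $H\mapsto\E(xx^\top-nH)_+$ is Lipschitz. It sends the compact convex set $\{H\succeq0:\Tr H\leq\Tr\Sigma\}$ into itself, because $\Tr(xx^\top-nH)_+\leq\|x\|^2$. By Brouwer's theorem it has a fixed point $H$. Set $\phi(z)=zz^\top-(zz^\top-nH)_+$, so that $\Sigma-\E\phi(x)=H$.

Completing the square shows that $B=(xx^\top-nH)_+$ minimizes
\[
F(B)=\frac1n\|xx^\top-B\|^2+2\langle H,B\rangle
\]
over $B\succeq0$. Let $(h_j,u_j)$ be the eigenvalues and orthonormal eigenvectors of $H$, and let $Q_\tau$ project onto the span of the $u_j$ with $h_j>\tau$. Write $r=\|x\|^2$ and $\Pi=Q_{r/n}$. Since
\[
\|xx^\top-\Pi^\perp xx^\top\Pi^\perp\|^2=r^2-\|\Pi^\perp x\|^4\leq2r\|\Pi x\|^2,
\]
we get
\[
\min_{B\succeq0}F(B)\leq F(\Pi^\perp xx^\top\Pi^\perp)\leq2\sum_j\langle x,u_j\rangle^2\min\Big(h_j,\frac rn\Big)=2\int_0^{r/n}x^\top Q_\tau x\,d\tau .
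\]
Take expectations, and use $\langle Q_\tau,A\rangle\leq\Tr(A_+)$ with $A=\Sigma(n\tau)-\tau I$:
\[
\frac1n\E\|\phi(x)\|^2+2\|H\|^2\leq2\int_0^\infty\langle Q_\tau,\Sigma(n\tau)\rangle\,d\tau\leq2\rho_n(P)+2\int_0^\infty\tau\,\Tr(Q_\tau)\,d\tau .
\]
The last term equals $\|H\|^2$, and $\rho_n(P)\leq\|\Sigma\|^2/2$ is finite. So $\phi\in\F$ and $K_n\leq2\rho_n(P)$.

\textbf{Lower bound.} Let $\Pi_\tau$ be the spectral projection of $\Sigma(n\tau)$ on $(\tau,\infty)$. It vanishes for $\tau\geq\|\Sigma\|$. Set $G_s=\int_0^s\Pi_\tau\,d\tau$ and
\[
\Lambda=\E\big[x^\top G_{\|x\|^2/n}\,x\big]=\int_0^\infty\langle\Pi_\tau,\Sigma(n\tau)\rangle\,d\tau=\rho_n(P)+\int_0^\infty\tau\,\Tr(\Pi_\tau)\,d\tau .
\]
Then $\rho_n(P)\leq\Lambda<\infty$, and
\begin{equation}\label{G}
\|G_\infty\|^2=2\iint_{0<\tau'<\tau}\langle\Pi_\tau,\Pi_{\tau'}\rangle\,d\tau'd\tau\leq2\int_0^\infty\tau\,\Tr(\Pi_\tau)\,d\tau\leq2\Lambda .
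\end{equation}
Let $\phi\in\F$. Write $A=\phi(x)$, $B=xx^\top-A\succeq0$, $r=\|x\|^2$ and $G=G_{r/n}$, and note that $0\preceq G\preceq(r/n)I$. We claim that
\begin{equation}\label{claim}
x^\top Gx\leq4\langle G,B\rangle+\frac2n\|A\|^2 .
\end{equation}
We may assume that $x\neq0$, and we set $u=x/\sqrt r$. If $u^\top Bu>2r$, then $u^\top Au<-r$, and $x^\top Gx\leq r^2/n\leq\|A\|^2/n$. Otherwise $Buu^\top B\preceq(u^\top Bu)B\preceq2rB$ by the Cauchy--Schwarz inequality. As $ru=Au+Bu$, we then have
\[
r\,x^\top Gx\leq2(Bu)^\top G(Bu)+2(Au)^\top G(Au)\leq4r\langle G,B\rangle+\frac{2r}n\|A\|^2 .
\]
This proves \eqref{claim}. Taking expectations and using $G\preceq G_\infty$ and \eqref{G},
\[
\Lambda\leq4\sqrt{2\Lambda}\,\|\E B\|+\frac2n\E\|A\|^2\leq\frac\Lambda2+16\|\E B\|^2+\frac2n\E\|A\|^2 .
\]
Hence $\rho_n(P)\leq\Lambda\leq32K_n$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{sub}}
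\begin{proof}[Proof of Theorem \ref{main}]
Let $\phi\in\F$, and apply Proposition~\ref{det} with $A_i=\phi(x_i)$ and $B_i=Y_i-A_i$. The $B_i$ are independent and integrable, so $\E\langle B_i,B_j\rangle=\|\Sigma-\E\phi(x)\|^2$ for $i\neq j$. Also $\E\sum_i\|A_i-\bar A\|^2=(n-1)\Var(\phi(x))$. Therefore
\[
\E\|S-\Gamma-S_\phi\|^2\leq R(\phi)=\E\|S_\phi-\Sigma\|^2,
\]
and $\E\|S-\Gamma-\Sigma\|^2\leq4R(\phi)$. As $\Sigma\succeq0$, taking the positive part does not increase the error. This proves \eqref{or1}, and \eqref{or2} follows from Proposition~\ref{local}.

For even $n$, use Lemma~\ref{signs} with $k=n$ and $\epsilon$ uniform among the sign vectors of sum zero. Then $\E\epsilon_i\epsilon_j=-1/(n-1)$ for $i\neq j$, so
\[
\E_\epsilon D^2=\sum_iU_i^2-\frac1{n-1}\sum_{i\neq j}U_iU_j=n^2\hV .
\]
The lemma gives $\E\|S-\hV^{1/2}-\Sigma\|^2\leq32L_n$.

For the last assertion, the matrix $(n-1)^{-1}\max_i\|x_i\|^2I$ satisfies A2, because $Y_i-S\preceq\|x_i\|^2I$. Hence
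\[
\E\|\tS-S\|^2\leq\E\|\Gamma_{\min}\|^2\leq\frac p{(n-1)^2}\,\E\max_{i\leq n}\|x_i\|^4 .
\]
The expected maximum of $n$ i.i.d.\ non-negative integrable variables is $o(n)$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sub}]
For $\phi(z)=zz^\top-\Pi^\perp zz^\top\Pi^\perp$ we have
\[
R(\phi)=\|\Pi^\perp\Sigma\Pi^\perp\|^2+\frac1n\E\|\Pi U_1\Pi\|^2+\frac2n\E\|\Pi U_1\Pi^\perp\|^2 .
\]
The last two terms sum to at most $\frac2n\E\|\Pi U_1\|^2=\frac2n\Tr(\Pi V)$. Together with $\E\|\Pi S-\Sigma\|^2=\|\Pi^\perp\Sigma\|^2+\frac1n\Tr(\Pi V)$, this gives \eqref{sub1}. The first two terms sum to at most $\E\|\Pi S\Pi-\Sigma\|^2$, and $\E\|\Pi U_1\Pi^\perp\|^2\leq\E[\|\Pi x\|^2\|\Pi^\perp x\|^2]$. This gives \eqref{sub2}.

For \eqref{sub3}, let $(u_j)$ be an orthonormal eigenbasis of $\Sigma$. By the Cauchy--Schwarz inequality,
\[
u_j^\top Vu_j\leq\sum_l\E\big[\langle x,u_j\rangle^2\langle x,u_l\rangle^2\big]\leq\kappa\,\lambda_j\Tr(\Sigma).
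\]
In \eqref{sub1}, project onto the span of the $u_j$ with $\lambda_j>2\kappa\Tr(\Sigma)/n$.
\end{proof}

\subsection{Proof of Theorem \ref{minimax} and Proposition \ref{cross}}
\begin{proof}[Proof of Theorem \ref{minimax}]
By Proposition~\ref{Kfun},
\begin{equation}\label{chain}
L_n\leq\inf_{\phi\in\F}R(\phi)\leq K_n\leq2\rho_n(P).
\end{equation}
For any matrix $A$ we have $\|\Sigma\|^2\leq(n+1)(\|\Sigma-A\|^2+\|A\|^2/n)$. Taking $A=\E\phi(x)$ gives $\|\Sigma\|^2/n\leq\frac32K_n\leq3\rho_n(P)$, and the upper bound in \eqref{formula} follows. Conversely, $\|\E\phi(x)\|^2\leq2\|\Sigma-\E\phi(x)\|^2+2\|\Sigma\|^2$ and $n\geq2$ give
\[
K_n\leq2\inf_{\phi\in\F}R(\phi)+\frac{2\|\Sigma\|^2}n\leq320\,L_n+\frac{2\|\Sigma\|^2}n .
\]
With Proposition~\ref{Kfun}, this proves the lower bound in \eqref{formula}. The last inequality of \eqref{mm} follows from \eqref{or1} and \eqref{chain}. It remains to prove the first one.

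\textbf{Construction.} Fix $P\in\mathcal P$ and write $\lambda_j(t)=\lambda_j^P(t)$. This function is non-increasing and right-continuous, and it tends to $0$. So $\lambda_j(t)=\nu_j((t,\infty))$ for a finite measure $\nu_j$ on $(0,\infty)$. Set $\mu_j(dr)=\nu_j(dr)/r$. Since $\sum_j\lambda_j(t)=\E[\|x\|^2\mathbf 1_{\|x\|^2>t}]$, the measure $\sum_j\mu_j$ is the law of $\|x\|^2$ restricted to $(0,\infty)$. Its mass is at most one.

Let $d$ be the rank of $\Sigma$. There is nothing to prove if $d=0$. For $j\leq d$ define
\[
\tau_j=\sup\{\tau>0:\lambda_j(n\tau)>\tau\}>0,\qquad h_j=\Big(\int_0^{\tau_j}\lambda_j(n\tau)\,d\tau\Big)^{1/2},
\]
and $g_j(r)=\min(r/n,\tau_j)/h_j$. Then $\sum_jh_j^2\geq\rho_n(P)$. By monotonicity $\lambda_j(n\tau)\geq\tau_j$ for $\tau<\tau_j$, so $h_j\geq\tau_j$ and $0\leq g_j\leq1$. Fubini's theorem and the bound $g_j(r)\leq r/(nh_j)$ give
\begin{equation}\label{g}
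\int g_j\,d\nu_j=h_j,\qquad\int g_j^2\,d\mu_j\leq\frac1{nh_j}\int g_j\,d\nu_j=\frac1n .
\end{equation}
For $\omega\in\{0,1\}^d$, define a law $Q_\omega$ as follows. Draw $(j,r)$ according to the measure $\frac14(1+\omega_jg_j(r))\mu_j(dr)$, and return $\pm\sqrt r\,e_j$ with a uniform sign, where $(e_j)$ is the canonical basis. With the remaining probability, which is at least $1/2$, return $0$.

\textbf{Verification.} The law $Q_\omega$ is centred. Its tail covariance at level $t$ is diagonal, with $j$-th entry at most $\lambda_j(t)$. Its ordered eigenvalues are then also bounded by the $\lambda_j(t)$, so $Q_\omega\in\mathcal P$. By \eqref{g}, the $j$-th diagonal entry of its covariance is $\frac14(\lambda_j(0)+\omega_jh_j)$. If $\omega'$ is obtained by turning $\omega_j=0$ into $1$, then
\[
\mathrm{KL}(Q_{\omega'},Q_\omega)\leq\chi^2(Q_{\omega'},Q_\omega)\leq\frac14\int g_j^2\,d\mu_j+2\Big(\frac14\int g_j\,d\mu_j\Big)^2\leq\frac3{8n}.
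\]
Lemma~\ref{assouad} with $\delta_j=h_j/4$ shows that the minimax risk is at least $\rho_n(P)/128$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cross}]
Let $d=n^3$ and $v_\omega=(1,\omega/\sqrt d)$ for $\omega\in\{0,1\}^d$. Let $Q_\omega$ be the law of $gv_\omega+(0,w)$, where $g\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,\frac ndI_d)$ are independent. Then
\[
\Sigma_\omega=v_\omega v_\omega^\top+\frac nd\,\mathrm{diag}(0,I_d),
\]
whose entry $(1,j+1)$ is $\omega_j/\sqrt d$. Conditioning on the first coordinate $g$ shows that the divergence between neighbouring laws is $1/(2n)$. Lemma~\ref{assouad} gives the lower bound $1/8$.

Now let $\Pi$ project onto $v_\omega$. The squared bias of $\Pi S\Pi$ is at most $d(n/d)^2=1/n$. Its variance is $2s^2/n$, where $s=\Tr(\Pi\Sigma_\omega)\leq2+n/d\leq9/4$. The sum is at most $12/n$.
\end{proof}

\subsection{Proof of Theorem \ref{dev}}
\begin{proof}
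Let $m=\lfloor n/N\rfloor$, so that $mN\geq n/2$, and write $R=R(\phi)$. Let $A_l$ and $B_l$ be the averages of $\phi(x_i)$ and of $Y_i-\phi(x_i)$ over block $l$, computed before any replacement. Then $v=\Var(A_l)$ satisfies $v/N\leq2\Var(\phi(x))/n$. The non-negative variables
\[
h_{ll'}=\frac1N\|A_l-A_{l'}\|^2+\langle B_l,B_{l'}\rangle,\qquad l\neq l',
\]
have mean $2v/N+\|\Sigma-\E\phi(x)\|^2\leq4R$. Apply Lemma~\ref{deletion} to them with $\mu=4N(N-1)R$, and Lemma~\ref{count} to the $A_l-\E A_l$. We work on the event where both conclusions hold, which has probability at least $1-2e^{-k/32}$. Here
\[
r=32\big(\sigma_\phi/\sqrt m+2\sqrt{v/N}\big)\leq182\,\sigma_\phi\sqrt{k/n}+91\sqrt R .
\]

Fix $\|W\|\leq1$. Remove the blocks of $D$, those containing a replaced observation, and those with $|\langle W,A_l-\E A_l\rangle|>r$. At most $4k$ blocks are removed, so the remaining set $I_W$ has at least $3N/4$ elements. Let $I\subset I_W$ with $|I|\geq N/2$, and let $\bar A_I$ be the mean of the $A_l$ over $I$. We have
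\[
\sum_{l\in I}\|A_l-\bar A_I\|^2=\frac1{2|I|}\sum_{l,l'\in I}\|A_l-A_{l'}\|^2 .
\]
Hence Proposition~\ref{det} and $N\geq16$ give
\[
\|E_I-\bar A_I\|^2\leq\frac1{|I|(|I|-1)}\sum_{l,l'\in I,\ l\neq l'}h_{ll'}\leq16e\,\frac{N-1}{N-2}\,R\leq49R .
\]
Moreover $|\langle W,\bar A_I-\Sigma\rangle|\leq r+\sqrt R$. So $|\langle W,E_I-\Sigma\rangle|\leq\eta$ for all such $I$, where $\eta=r+8\sqrt R$.

In the definition of $\widehat\ell(W)$, every intersection has at least $N/2$ elements. Choosing $I=I_W$ gives $\widehat\ell(W)\leq\langle W,\Sigma\rangle+\eta$, and choosing $J=I_W$ gives $\widehat\ell(W)\geq\langle W,\Sigma\rangle-\eta$. This holds for all $\|W\|\leq1$, so the criterion defining $\tS_k$ is at most $\eta$ at $T=\Sigma$. Every minimizer is then within $2\eta$ of $\Sigma$, and so is its positive part. Finally $2\eta\leq198\sqrt R+364\,\sigma_\phi\sqrt{k/n}$.
\end{proof}

\subsection{Proof of the auxiliary lemmas}
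\begin{proof}[Proof of Lemma \ref{assouad}]
Let $\omega$ and $\omega'$ differ only in coordinate $j$. Pinsker's inequality gives $\int\min(dQ_\omega^{\otimes n},dQ_{\omega'}^{\otimes n})\geq1/2$. For every real $t$, $(t-a_j)^2+(t-a_j-\delta_j)^2\geq\delta_j^2/2$. So the average of the two risks for the $j$-th entry is at least $\delta_j^2/8$. Average over $\omega$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{deletion}]
We may assume that $\mu>0$. Let $Z$ be the sum of the products $\prod_{s=1}^kh(\xi_{l_s},\xi_{l'_s})$ over all sequences of $2k$ distinct indices. By independence, $\E Z\leq\mu^k$. If no suitable $D$ exists, summing successively over the last pair of indices gives $Z\geq(e\mu)^k$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
We may assume that $r>0$. For every $w$, the number of indices in question is at most
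$F=\sup_{\|w\|\leq1}\sum_l\min(|\langle w,\xi_l\rangle|/r,1)$.
Symmetrization and contraction (see \cite{BLM}) give, with independent uniform signs $\epsilon_l$,
\[
\E F\leq\frac{Ns}r+\frac2r\,\E\Big\|\sum_l\epsilon_l\xi_l\Big\|\leq\frac Nr\Big(s+2\sqrt{v/N}\Big)=\frac k2 .
\]
Changing one $\xi_l$ changes $F$ by at most one. The bounded differences inequality yields $\mathbb P(F>k)\leq\exp(-k^2/(2N))=e^{-k/32}$.
\end{proof}

\end{document}
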